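# Safeguarding Learned Optimizers without Detecting Bad Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned optimizers are fast when their updates are good, but on unfamiliar data only some updates are. Existing safeguards test each update and fall back on an analytic method, which preserves convergence and can forfeit the speed. We show that no test using a bounded number of fallback evaluations can tell good updates from bad ones, and that no such test is needed. Suppose a model proposes $K$ updates at each point, an unknown one of which shrinks the error by a factor $\rho<1$. The others are arbitrary. We give a safeguard that matches the linear convergence of an ideal selector that knows the solution, up to an overhead independent of accuracy, dimension and conditioning. The optimal overhead tends to exactly $2^{K-1}$ as $\rho\to0$. It is $2^{\Theta(K)}$ for $\rho<1/\sqrt2$ and $K^{\Theta(K)}$ for $\rho>1/\sqrt2$. A single model that succeeds with any fixed positive probability yields nearly linear convergence. For failures at adversarial times, a safeguard storing one vector and one scalar tolerates nearly the largest possible failure rate.

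---

Learning to optimize (L2O) replaces the update of an iterative solver with one trained on similar problems (Gregor and LeCun 2010). The trained solver can be much faster on familiar data and can diverge elsewhere. Heaton et al. (2023) addressed this with Safe-L2O, which tests each learned update using a fixed point residual and substitutes an analytic update when the test fails. They proved convergence for convex problems. They also asked that a safeguard intervene only on bad updates, and they experimented with data on which the learned solver fails intermittently. Their theorem gives no rate in that regime. This leaves the question:

<p align="center"><i>If learned updates are good only some of the time, can a safeguard converge at the speed of the good ones?</i></p>

Given learned maps $L_1,\dots,L_K$, the natural benchmark is the ideal safeguard

$$x^{k+1}=\text{the point of }\{L_1(x^k),\dots,L_K(x^k)\}\text{ nearest to the solution }x^\star. \tag{1}$$

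It cannot be run, since $x^\star$ is unknown. Trying all of its possible choices for $k$ steps produces $K^k$ candidates. We show that a number of candidates independent of $k$ suffices. The resulting method, List-Safe-L2O, has four properties.

1. Its number of model calls is within a constant factor of the worst-case number for (1).
2. It assumes nothing about the bad updates.
3. It follows one unmodified learned trajectory when all updates are good.
4. Interleaved with a fallback, it keeps the worst-case rate of analytic methods when no update is good.

The main observation is that the length of a good update reveals the distance to the solution, up to a constant factor. The $K$ proposals at a point can therefore support candidate solutions at only $K$ distance scales. We compare candidates with proposals made at *other* candidates, and this limits how many can survive at once.

**Review of Safeguarding Methods.** Residual tests appear in SuperMann (Themelis and Patrinos 2019) and in safeguarded Anderson acceleration (Zhang, O'Donoghue, and Boyd 2020; Jia, Shehu, and Yao 2026). Prémont-Schwarz, Vítků, and Feyereisl (2022) compare objective values instead. Banert et al. (2024) and Martin and Belgioioso (2026) restrict learned updates to controlled perturbations of a convergent method. These guarantees come from the analytic method or from progress that can be observed. Analyses of learned solvers, in contrast, typically bound the distance to the target (*e.g.* Chen et al. 2018), which cannot be observed. Closest to our question, Rayan, Patel, and Tewari (2025) study rule (1) for hybrid PDE solvers and train a router to imitate it. Their imitation guarantee concerns the training distribution, whereas ours holds for each instance.

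Trust region methods tolerate frequently corrupted gradients when function values can verify progress (Gratton et al. 2018; Scheinberg and Xie 2025). Stoyanov and Webster (2015) use step lengths to screen hardware faults in contractive iterations. Keeping several candidates when most information is false is the idea of list decoding (Elias 1957; Charikar, Steinhardt, and Valiant 2017). Diakonikolas et al. (2023) apply it to gradients with oblivious noise. Recovery from undetected errors by backtracking is familiar from noisy search (Feige et al. 1994).

**Our Contribution.** We prove that one good proposal among $K$ suffices for linear convergence, for every $K$ and every $\rho<1$ (Theorem 2). We determine the optimal overhead, with lower bounds against all methods (Theorem 3). We then treat a single model that fails at random times (Corollary 1) or adversarial times (Theorem 4).

## Fixed Point Methods and Good Updates

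An operator $T\colon\mathbb R^n\to\mathbb R^n$ is *nonexpansive* if it is 1-Lipschitz. Gradient descent, proximal gradient, ADMM and primal-dual methods iterate such operators, and the fixed points encode solutions. We call $T$ the *fallback* and seek $x$ with residual $\|x-T(x)\|\le\varepsilon$. The residual is at most $2\|x-x^\star\|$ for any fixed point $x^\star$. Norms are Euclidean unless stated otherwise. The following known rate is available without learning.

**Theorem 1** (Lieder 2021). *If $T$ is nonexpansive with fixed point $x^\star$, then Halpern's iteration $x^{k+1}=\frac1{k+2}x^0+\frac{k+1}{k+2}T(x^k)$ satisfies $\|x^k-T(x^k)\|\le2\|x^0-x^\star\|/(k+1)$.*

Fix $\rho\in(0,1)$ and put $\eta=1-\rho$. A proposal $y$ is *$\rho$-good at $x$ for $z$* if

$$\|y-z\|\le\rho\|x-z\|.$$

When $z=x^\star$ we simply call it *good*, and otherwise *bad*.

One bad update can cost Safe-L2O its speed. That method accepts $y$ at $x$ if $\|y-T(y)\|+\beta\|y-x\|\le\alpha\mu_k$. Here $\beta>0$, the values $\mu_k$ never increase, and the first proposal satisfies the test with equality. Take $T(x)=(1-\sigma)x$ on $\mathbb R$ with $\sigma$ small, and start at $1$. Let the first proposal be $1$ and every later proposal be the exact solution $0$. These are all rejected until $x\le\sigma/\beta$, which takes about $\sigma^{-1}\ln(\beta/\sigma)$ iterations. Nor can a better test classify updates reliably.

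**Proposition 1.** *For all $N$ and $\vartheta\in(0,1)$, there are points $x,y$ and two distributions of convex problems, with unique solutions and proximal fallbacks, such that the following holds. Under the first, $\|y-x^\star\|\le\vartheta\|x-x^\star\|$. Under the second, $\|y-x^\star\|\ge\|x-x^\star\|/\vartheta$. Every test using $N$ evaluations of $T$ has acceptance probabilities within $\vartheta$ of each other under the two distributions.*

## List Safeguarded L2O Method

This section presents the main method. Let $K\ge2$. A *call* at $x$ returns the proposals $L_1(x),\dots,L_K(x)$. These may come from several models, several heads of one model, or the layers of an unrolled network. One of them may be $T$.

---

**Algorithm 1: List-Safe-L2O**

1. $X_0\leftarrow\{x^0\}$, $\ r_0\leftarrow R$
2. **for** $\ell=0,1,2,\dots$
3. $\quad\tau_\ell\leftarrow\rho^mr_\ell$, $\ r_{\ell+1}\leftarrow\theta r_\ell$
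4. $\quad Y\leftarrow\{L_{i_m}\circ\dots\circ L_{i_1}(x):x\in X_\ell,\ 1\le i_1,\dots,i_m\le K\}$
5. $\quad Q\leftarrow$ the points at which calls were made in Line 4
6. $\quad$Keep $y\in Y$ only if $\operatorname{dist}(y,X_\ell)\le2r_\ell$ and
$$\min_i\|L_i(x)-y\|\le\rho\|x-y\|+2\tau_\ell\quad\text{for all }x\in Q \tag{2}$$
7. $\quad X_{\ell+1}\leftarrow$ a maximal subset of $Y$ with pairwise distances $>r_{\ell+1}/2$
8. $\quad$**if** some $x\in X_{\ell+1}$ has $\|x-T(x)\|\le\varepsilon$, **return** $x$

---

Each pass through the loop is a *stage*, and $X_\ell$ is its list of candidates. Line 4 advances every candidate by $m$ steps in all possible ways. Line 6 asks whether $y$ could be near the solution. If it is, then some proposal at every queried point must be nearly good for $y$. Line 7 removes near duplicates. The fallback enters only through the stopping test in Line 8.

**Table 1.** Parameter rules. In Rule A, $m=O(\eta^{-1}\ln(2/\eta))$.

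| Rule | Range | $m$ | $\theta$ | List bound $W$ | Calls per stage |
|---|---|---|---|---|---|
| A | $\rho<1$ | least with $\rho^m\le\eta^2/3000$ | $1/2$ | $K^{mK}$ | $\le K^{m(K+1)}$ |
| B | $\rho\le1/200$ | $1$ | $100\rho$ | $2^{K-1}$ | $\le2^{K-1}$ |

We use two assumptions. The first is standard.

**Assumption 1.** $T$ is nonexpansive and has a fixed point $x^\star$ with $\|x^0-x^\star\|\le R$.

The second says that the ideal safeguard (1) contracts, possibly only down to an accuracy floor $\delta\ge0$. The method need not know $\delta$.

**Assumption 2.** For every $x$, $\ \min_i\|L_i(x)-x^\star\|\le\max\{\rho\|x-x^\star\|,\delta\}$.

The minimizing index may depend arbitrarily on $x$. Each $L_i$ may be discontinuous and may diverge when iterated alone. The main result follows. It is proved in the appendix, as are the later results.

**Theorem 2.** *Run Algorithm 1 with either rule in Table 1.*

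*(i) For arbitrary maps $L_i$, we have $|X_\ell|\le W$ for all $\ell$.*

*(ii) Under Assumptions 1 and 2, $X_{\ell+1}$ contains a point within $\theta^{\ell+1}R$ of $x^\star$ whenever $\tau_\ell\ge\delta$. If $\delta=0$ and $\varepsilon<2R$, the method stops within $\lceil\log_{1/\theta}(2R/\varepsilon)\rceil$ stages.*

*(iii) If $\rho<1/\sqrt2$, Rule A gives $|X_\ell|\le2^{cK}$, where $c$ depends only on $\rho$.*

*Parts (i) and (ii) hold in every norm.*

To compare with all other methods, consider the instances with $x^0=0$, $R=1$ and $\delta=0$, in all dimensions. Let $N_\varepsilon$ be the least $N$ such that some method reaches residual $\varepsilon$ on each of them with at most $N$ calls and $N$ evaluations of $T$. The ideal safeguard needs about $\log_{1/\rho}(1/\varepsilon)$ calls, so we define the *optimal overhead*

$$C(K,\rho)=\limsup_{\varepsilon\to0}\frac{N_\varepsilon}{\log_{1/\rho}(1/\varepsilon)}.$$

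**Theorem 3.** *$C(K,\rho)$ is finite for all $K\ge2$ and $\rho\in(0,1)$. Moreover:*

*(a) For each $K$, $\ \lim_{\rho\to0}C(K,\rho)=2^{K-1}$.*

*(b) For fixed $\rho<1/\sqrt2$, $\ \ln C=\Theta(K)$ as $K\to\infty$.*

*(c) For fixed $\rho>1/\sqrt2$, $\ \ln C=\Theta(K\ln K)$ as $K\to\infty$.*

*(d) For all sufficiently large $K$ and small $\eta$, with absolute constants,*
$$\ln C=\Theta\Big(K\ln K\cdot\frac{\ln(1/\eta)}{\eta}\Big).$$

*Algorithm 1 attains each upper bound.*

**Remark 1.** If all proposals are good, every point of $Y$ lies within $\tau_\ell$ of $x^\star$, and Line 7 keeps one point. To protect against a failure of Assumption 2, follow every call or evaluation with one step of Halpern's iteration, and stop when either process succeeds. If the list becomes empty, continue with Halpern's iteration alone. This at most doubles the number of oracle operations and retains the $O(R/\varepsilon)$ bound of Theorem 1.

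## Intermittent Failures

Now let each call return a single proposal. If failures occur at random, any success probability is enough.

**Corollary 1.** *Let Assumption 1 hold, and let each proposal be good with probability at least $p>0$, conditionally on the past. Let $j$ be least with $\rho^j\le1/1200$. Put $K=\max\{2,\lceil p^{-j}\rceil\}$ and $H=\lceil\log_2(2R/\varepsilon)\rceil$, where $\varepsilon<2R$. With probability at least $1-\vartheta$, residual $\varepsilon$ can be reached in*
$$O\big(jp^{-4j}\,2^KH\ln(2^KH/\vartheta)\big)$$
*calls.*

For fixed $p,\rho,\vartheta$, this is $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$. Exponential dependence on $1/p$ is necessary. Indeed, a random one of $\lfloor1/p\rfloor$ proposals satisfying Assumption 2 with $\delta=0$ is good with probability at least $p$, so the lower bounds of the next section apply.

If failures occur at adversarial times, there is a critical failure rate, and below it no list is needed. Put $\gamma=\sqrt{1-\rho^2}$ and choose any $s\in(0,1)$ and $\mu_0>0$.

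---

**Algorithm 2: Single Iterate Safeguard**

1. **for** $k=0,1,2,\dots$
2. $\quad$Obtain a proposal $y^k$ at $x^k$, and set $h\leftarrow y^k-x^k$
3. $\quad(u,b)\leftarrow$ the unit vector along $(2\mu_kh,\ \|h\|^2-\gamma^2\mu_k^2)\in\mathbb R^n\times\mathbb R$
4. $\quad x^{k+1}\leftarrow T\big(x^k+\frac{s\mu_k}{1-sb}\,u\big)$
5. $\quad\mu_{k+1}\leftarrow\frac{\sqrt{1-s^2}}{1-sb}\,\mu_k$

---

As in Safe-L2O, the scalar $\mu_k$ limits how far an update can move the iterate. Here long proposals increase $\mu_k$, so the method recovers after bad updates have made it too small.

**Theorem 4.** *(i) Let Assumption 1 hold. If $G$ of the first $N$ proposals are good and $B=N-G$ are bad, in any order, then Algorithm 2 satisfies*
$$\|x^N-x^\star\|\le\frac{R^2+\mu_0^2}{2\mu_0}\cdot\frac{(1-s\gamma)^G(1+s)^B}{(1-s^2)^{N/2}}.$$
*For $s=\gamma$, the last factor equals $\rho^G\big(\frac{1+\gamma}\rho\big)^B$. For any $s$, it is at most $(1-s^2)^{N/2}$ when $\gamma G-B\ge sN$.*

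*(ii) Let $q=\lceil1/\gamma\rceil-1$ and $(q+1)B\le N$. For every deterministic method with $N$ calls and $N$ evaluations of $T$, there is an instance with $R=1$ and at most $B$ bad proposals on which the output has residual at least $c(\rho/3)^{N-(q+1)B}/N^2$. Here $c>0$ depends only on $\rho$.*

With $s=\gamma$, each good update earns its full factor $\rho$ without being identified. A linear rate is possible when the fraction of bad updates stays a fixed amount below $1/(1+1/\gamma)$. At the fraction $1/\lceil1/\gamma\rceil$, no deterministic method has a linear rate that is uniform over instances. The ratio of these thresholds tends to one both as $\rho\to0$ and as $\rho\to1$.

## Worst-Case Examples

The lower bounds in Theorem 3 come from sets of possible solutions that proposals cannot separate. Let $Z$ be a finite subset of a Euclidean space $E$, with $|Z|\ge2$. For $x\in E$, fix a nearest point $z^\circ=z^\circ(x)$ of $Z$. Call $Z$ *confusable* if there is $\rho'<\rho$ with the following property. For every $x\in E$ there are $K-1$ points such that, for each $z\in Z\setminus\{z^\circ\}$, one of them is $\rho'$-good at $x$ for $z$.

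**Proposition 2.** *Let $Z$ be confusable. Suppose a possibly randomized method uses $\varepsilon^{-o(1)}$ evaluations of $T$ and reaches residual $\varepsilon$ with probability at least $\pi$ on every instance in the definition of $N_\varepsilon$. Then it needs at least*
$$(\pi-o(1))\,|Z|\log_{3/\rho}(1/\varepsilon)$$
*calls. This holds even if $T$ is the proximal operator of a convex function with a unique minimizer.*

Each example below is a product set, and we call its factors *levels*.

### Signs

Let $\sigma=\rho/3$ and $Z=\prod_{j=1}^{K-1}\{\pm\sigma^j\}$. For each $j$, list the point that agrees with $z^\circ$ before level $j$, has the opposite sign at level $j$, and is zero afterward. Suppose $z$ first differs from $z^\circ$ at level $j$. Then $\|x-z\|\ge\sigma^j$, while the listed point is within $\sigma^{j+1}/\sqrt{1-\sigma^2}\le\rho\sigma^j/2$ of $z$. So $Z$ is confusable for every $\rho$, and $|Z|=2^{K-1}$.

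### Simplices

Let $\rho>1/\sqrt2$ and $d=\lfloor(K-1)/2\rfloor\ge2$. Let $\mathcal B$ be the standard basis of $\mathbb R^d$, and put $Z=\prod_{j=1}^d\sigma^j\mathcal B$. Let $k\le d$ be largest such that $\|x_j-z_j^\circ\|\le\sigma^{j+1/2}$ for all $1\le j\le k$.

For each $j\le k$, list $z^\circ$ with levels $j,\dots,d$ set to zero. If $z$ first differs from $z^\circ$ at level $j$, then $\|x-z\|\ge(\sqrt2-\sqrt\sigma)\sigma^j$, and this point is within $\sigma^j/\sqrt{1-\sigma^2}$ of $z$.

If $k<d$, also list the $d$ points that agree with $z^\circ$ through level $k$, take each possible value at level $k+1$, and vanish afterward. If $z$ agrees with $z^\circ$ through level $k$, then $\|x-z\|>\sigma^{k+3/2}$, and one of these points is within $\sigma^{k+2}/\sqrt{1-\sigma^2}$ of $z$.

The two ratios tend to $1/\sqrt2$ and $0$ as $\sigma\to0$. So $Z$ is confusable for small $\sigma$, and $|Z|=d^d$.

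### Codes

For $K\ge33$ and small $\eta$, replacing $\mathcal B$ by an error-correcting code gives a confusable set with $\ln|Z|=\Omega(K\ln K\cdot\eta^{-1}\ln\eta^{-1})$. The construction is in the appendix.

## Conclusions

A safeguard can exploit good learned updates that it cannot recognize. One good proposal among $K$ gives linear convergence at a rate independent of conditioning. The price is exponential in $K$, which suggests that a few accurate models are easier to safeguard than many weak ones.

The results are worst-case oracle bounds, and we report no experiments. The constant in Rule A is large, and Theorem 3(d) shows that its growth is unavoidable. The order of the overhead at $\rho=1/\sqrt2$ and the exact critical failure rate in Theorem 4 remain open.

## Appendix A. Worst-Case Example Supplement

We construct the code example. Let $d=\lfloor(K-1)/2\rfloor\ge16$, and let $P,g$ be positive integers to be chosen. A *word* is a unit vector $P^{-1/2}(b_1,\dots,b_P)$ with each block $b_i\in\mathcal B$. At most $2^Pd^{P/2}$ words have inner product above $1/2$ with a given word. Greedy selection (Gilbert 1952) therefore gives a set $\mathcal C$ of at least $(d/4)^{P/2}\ge d^{P/4}$ codewords with pairwise inner products in $[0,1/2]$.

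At a point $x$, the *gain* of $y$ for $z$ is $\|x-z\|^2-\|y-z\|^2$.

**One level.** Suppose $\operatorname{dist}(x,\mathcal C)\ge1/32$. We find at most $d$ points such that each codeword gains at least $2^{-10}/P$ from one of them. Let $w$ be a word nearest to $x$.

If $\|x-w\|>1/8$, some block contributes at least $1/(64P)$ to $\|x-w\|^2$. Replace that block of $x$ by each of its $d$ possible values. The correct replacement gains at least $1/(64P)$.

Otherwise list $x-w/8$. For each codeword $c$ with $\langle w,c\rangle\le3/4$, its gain is $\frac14\langle w,x-c\rangle-\frac1{64}\ge\frac1{64}$. At most one codeword has $\langle w,c\rangle>3/4$, since two such would agree on more than half their blocks. List that codeword too, with gain at least $2^{-10}$.

**Many levels.** Put $J=gd$ and $Z=\prod_{j=1}^J2^{-j}\mathcal C$. Write $z^\circ=(2^{-j}c_j^\circ)_j$ and $t=\|x-z^\circ\|$. If $t>4$, the origin is $\frac14$-good for every $z$, so assume $t\le4$. Let $k$ be the largest level with $2^{-k}\ge8t$, or $0$ if there is none. Suppose $z$ first differs from $z^\circ$ at level $j$, so that $\|z-z^\circ\|\le2^{1-j}$.

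*Case $j\le k$.* Divide levels $1,\dots,k$ into at most $d$ runs of at most $g$ consecutive levels. For a run ending at level $b$, let $u$ equal $2^{i-b}c_i^\circ$ at each level $i$ of the run and zero elsewhere. List $x-2^{-b}u/8$. We have $\|u\|^2\le4/3$. If the run contains $j$, then
$$\langle u,x-z\rangle\ge\langle u,z^\circ-z\rangle-2t\ge2^{-b}/2-2^{-b}/4.$$
The gain is thus at least $4^{-b}(\frac1{16}-\frac1{48})$. Since $\|x-z\|\le3\cdot2^{g-b}$, this is at least $4^{-g}\|x-z\|^2/216$.

*Case $j>k$.* Here $t/4\le2^{-k}<16t$ and $\|x-z\|\le17t$. Put $t_i=\|x_i-z_i^\circ\|$, and note that $t_i\le\|x_i-z_i\|$.

Suppose the levels outside $(k,k+8]$ carry at least half of $t^2=\sum t_i^2$. List the point obtained by replacing $x_i$ with $z_i^\circ$ on those levels. Its gain is at least $t^2/2-4^{-k-8}\ge t^2/4$.

Otherwise some $i\in(k,k+8]$ has $t_i\ge t/4$, so $\operatorname{dist}(2^ix_i,\mathcal C)\ge1/32$. Apply the one-level construction at level $i$. It gives at most $d$ points, one of which has gain at least $4^{-i}2^{-10}/P=\Omega(t^2/P)$.

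**Parameters.** The listed points depend only on $x$, and there are at most $2d\le K-1$ of them. Every $z\ne z^\circ$ gains at least $c_0\min\{4^{-g},1/P\}\|x-z\|^2$, where $c_0>0$ is absolute. Choose $P=\lfloor c_0/(2\eta)\rfloor$ and $g=\lfloor\log_4P\rfloor$. For small $\eta$, the set $Z$ is then confusable with $\rho'=\sqrt{1-2\eta}<\rho$. Finally, $\ln|Z|\ge\frac14gdP\ln d$, as claimed.

## Appendix B. Proofs

We first prove a counting lemma and the main theorem. A second lemma supplies the convex problems used in the lower bounds. The results on intermittent failures come last.

**Lemma 1.** *Let $S$ be a finite metric space and $0\le\lambda<1/5$. Suppose each $y\in S$ has a coloring $\chi_y$ of $S$ with at most $K$ colors. Suppose that whenever $y\in A\subseteq S$, any two points of $A$ with the same $\chi_y$ color are within $\lambda\operatorname{diam}A$ of each other. Then $|S|\le2^{K-1}$.*

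*Proof.* We show by induction on $k$ that $|A|\le2^{k-1}$ if every $\chi_y$ with $y\in A$ uses at most $k$ colors on $A$. This is clear for singletons, and $k=1$ forces $A$ to be a singleton.

Let $D=\operatorname{diam}A>0$. Let $U$ be a largest subset of $A$ of diameter at most $\lambda D$. Let $U'$ consist of the points of $A$ within $\lambda D$ of $U$, so $\operatorname{diam}U'\le3\lambda D$.

Suppose $|U'|\ge|A|/2$. Since $5\lambda<1$, some $w\in A$ is farther than $\lambda D$ from $U'$. For each $y\in U'$, the color $\chi_y(w)$ is absent from $U'$. Hence $|A|\le2|U'|\le2\cdot2^{k-2}$.

Otherwise $|A\setminus U'|>|A|/2$. For $y\in U$, each color class of $\chi_y$ in $A$ has at most $|U|$ points. So $A\setminus U'$ carries at least $t=\lceil|A|/(2|U|)\rceil$ colors, none of which appears on $U$. Hence $|A|\le2t|U|\le2t\,2^{k-t-1}\le2^{k-1}$. ∎

**Proof of Theorem 2.** We show that an accurate candidate survives (Step 1) and bound the list under Rule B (Step 2). For Rule A, we prove a splitting property (Step 3) and then count distance scales (Steps 4 and 5).

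Fix a stage and write $r=r_\ell$, $\tau=\tau_\ell$ and $S=X_{\ell+1}$. Both rules give $\tau\le r_{\ell+1}/2$. Assign each $y\in S$ a *parent* in $X_\ell$ within distance $2r$. Say that $L_i(x)$ *serves* $w$ if $\|L_i(x)-w\|\le\rho\|x-w\|+2\tau$. By (2), every $w\in S$ is served at every $x\in Q$. If $L_i(x)$ serves $w$, the triangle inequality gives
$$\eta\|x-w\|-2\tau\le\|L_i(x)-x\|\le2\|x-w\|+2\tau. \tag{3}$$

**Step 1.** Let $\tau\ge\delta$, and suppose inductively that $X_\ell$ has a point within $r$ of $x^\star$. Following the best proposal $m$ times gives $y\in Y$ with $\|y-x^\star\|\le\tau$. Thus $\operatorname{dist}(y,X_\ell)\le2r$. For each $x\in Q$,
$$\min_i\|L_i(x)-y\|\le\max\{\rho\|x-y\|+\rho\tau,\ \delta\}+\tau\le\rho\|x-y\|+2\tau.$$
So $y$ survives Line 6. By maximality in Line 7, $S$ has a point within $\tau+r_{\ell+1}/2\le r_{\ell+1}$ of $x^\star$. Its residual is at most $2r_{\ell+1}$. This proves (ii).

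**Step 2.** Use Rule B. For $y\in S$ with parent $x$, let $\chi_y(w)$ be the index of a proposal at $x$ serving $w$. Let $y\in A\subseteq S$ with $D=\operatorname{diam}A>0$. Line 7 gives $D>50\rho r$. Two points of $A$ with the same color are at distance at most
$$2\big(\rho(D+2r)+2\rho r\big)=2\rho D+8\rho r\le0.17D.$$
Lemma 1 yields $|S|\le2^{K-1}$.

**Step 3.** From now on use Rule A, and assume $S\neq\emptyset$. Put $\nu=34\rho^m/\eta$, so $\nu<\eta/84$. We claim that each $A\subseteq S$ of diameter $D>0$ splits into at most $K^m$ parts of diameter at most $\nu D$.

Line 7 gives $r<4D$. Let $x$ be the parent of some point of $A$. For $w\in A$, start at $x$ and repeatedly take a proposal serving $w$. This is possible for $m$ steps, since the first $m$ points visited belong to $Q$. The endpoint is within
$$\rho^m(D+2r)+2\tau/\eta\le17\rho^mD/\eta$$
of $w$. Grouping the points of $A$ by their sequences of indices proves the claim.

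**Step 4.** Split repeatedly and keep a largest part. This gives $S=A_0\supset\dots\supset A_J=\{y\}$ with $|S|\le K^{mJ}$. The diameters satisfy $D_{j+1}\le\nu D_j$, and $D_j>r/4$ for $j<J$. For each $j<J$, choose $w_j\in A_j$ with $\|w_j-y\|\ge D_j/2$.

Let $x$ be the parent of $y$. Suppose one proposal at $x$ serves both $w_j$ and $w_k$, where $j<k<J$. By (3),
$$\eta(D_j/2-2r)-2\tau\le2(D_k+2r)+2\tau.$$
Hence $\eta D_j/2\le2D_k+10r\le42D_k\le42\nu D_j$, which contradicts $\nu<\eta/84$. The points $w_j$ therefore need distinct proposals, so $J\le K$. This proves (i). A stage makes at most $W(1+K+\dots+K^{m-1})$ calls, which gives the last column of Table 1.

**Step 5.** Let $\rho<1/\sqrt2$. Choose $\xi\in(0,1/10]$, depending only on $\rho$, such that
$$\lambda:=\sqrt{1-\xi^2}\ \ge\ \rho\big(\sqrt{2+2\xi}+\xi\big)+\xi. \tag{4}$$
Put $t_i=\lambda^i\operatorname{diam}S$ and $A_0=S$. Let $A_{i+1}$ be a largest subset of $A_i$ contained in a ball of radius $t_{i+1}$. Stop at the first $I$ with $t_I<2r/\xi$. A number of splittings depending only on $\rho$ reduces $A_I$ to singletons, so $|A_I|\le K^{O_\rho(1)}$. Fix $y\in A_I$ with parent $x$.

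Let $i<I$ and $t=t_i$, so that $\|x-y\|\le\xi t$ and $2\tau\le\xi t$. Let $c$ be the center of a ball of radius $t$ containing $A_i$. Let $n_i$ count the proposals at $x$ that serve some $w\in A_i$ with $\|w-y\|>\lambda t$. We cover $A_i$ by $n_i+2$ balls of radius $\lambda t$.

- Points with $\|w-y\|\le\lambda t$ lie in the ball centered at $y$.
- Points with $\lambda t<\|w-y\|\le\sqrt{2+2\xi}\,t$ lie within $\lambda t$ of a serving proposal, by (4).
- The remaining points satisfy $\langle w-c,y-c\rangle<-\xi t^2$. Therefore $\|w-c+\xi(y-c)\|^2\le(1-\xi^2)t^2$.

If $n_i=0$, the first ball suffices. In all cases $|A_i|\le3^{n_i}|A_{i+1}|$.

By (3) and $\eta>0.29$, a proposal counted in $n_i$ has step length in $[t_i/10,\,5t_i]$. Each proposal is thus counted for at most $1+\log_{1/\lambda}50$ indices $i$. Consequently $|S|\le3^{O_\rho(K)}K^{O_\rho(1)}$, which proves (iii). ∎

The next lemma adapts the max-type construction of Nemirovski and Yudin (1983) so that the fallback reveals nothing about a chosen component $u$ of the solution.

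**Lemma 2.** *Let $112N^2\varepsilon\le1$ and $\Delta=7\sqrt N\varepsilon$. Let $v_1,\dots,v_N$ be orthonormal, and let $u$ be orthogonal to them with $\|u\|\le3/4$. Put $b_i=4\Delta(N+1-i)$ and $x^\star=u+\sum_ib_iv_i$. For $1\le t\le N$, define*
$$f_t(x)=\Delta\max\Big\{\|x\|-1,\ \max_{i\le t}\big(b_i-\langle v_i,x\rangle\big)\Big\},\qquad f(x)=\max\Big\{f_N(x),\ \tfrac{\Delta^2}3\|x-x^\star\|\Big\}.$$
*Then $x^\star$ is the unique fixed point of $T=\operatorname{prox}_f$, and $\|x^\star-u\|\le28N^2\varepsilon$. If $|\langle v_i,x\rangle|\le\Delta\|x\|/4$ for all $i\ge t$, then*
$$T(x)=\operatorname{prox}_{f_t}(x)\quad\text{and}\quad\|x-T(x)\|>\varepsilon.$$

*Proof.* We have $\Delta\le1/16$, $b_i\le1/(4\sqrt N)$, and $\|x^\star-u\|\le\sqrt Nb_1=28N^2\varepsilon\le1/4$. Hence $\|x^\star\|\le1$ and $f(x^\star)=0$, while $f>0$ elsewhere.

We show $f(x')=f_t(x')$ whenever $\|x'-x\|\le\Delta$. If $\|x\|\le4$, then $|\langle v_i,x'\rangle|\le2\Delta$ for $i\ge t$. The $t$-th affine term thus dominates all later ones, and it is at least $2\Delta\ge\Delta\|x'-x^\star\|/3$. If $\|x\|>4$, then $\|x'\|-1\ge\|x\|/2$, which dominates both the later affine terms and $\Delta\|x'-x^\star\|/3$.

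Both functions are convex and $\Delta$-Lipschitz, so both proximal points lie within $\Delta$ of $x$. They are therefore the same point $p$. With $a=\max\{0,\|p\|-1\}$, we have $f_t(p)=f(p)\ge\Delta a$. The point $p'=(2\sqrt N)^{-1}\sum_iv_i$ has norm $1/2$ and satisfies $f_t(p')\le-\Delta/(4\sqrt N)$. Since $x-p\in\partial f_t(p)$,
$$\|x-p\|\ge\frac{f_t(p)-f_t(p')}{\|p-p'\|}\ge\Delta\,\frac{a+1/(4\sqrt N)}{a+3/2}\ge\frac\Delta{6\sqrt N}>\varepsilon.\qquad∎$$

We use this lemma with a standard randomization (*e.g.* Woodworth and Srebro 2016). Each *hidden vector* is an independent uniform unit vector in its own block of $n'$ coordinates. We run the method against simulated answers that depend only on the hidden vectors *revealed* so far. In particular, the $t$-th evaluation of $T$ reveals $v_t$ and is answered by $\operatorname{prox}_{f_t}$.

Conditionally on the past, an unrevealed vector $v$ is still uniform. So a query $x$ satisfies $|\langle v,x\rangle|>\kappa\|x\|$ with probability at most $1/(n'\kappa^2)$. Call the run *regular* if this never happens. For any fixed $\kappa>0$ and any fixed numbers of queries and hidden vectors, the run is regular with probability tending to one as $n'\to\infty$.

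**Proof of Proposition 1.** Let $x=0$, and let $y$ have norm $1/2$ and be orthogonal to the hidden blocks. Apply Lemma 2 with $28N^2\varepsilon\le\vartheta/4$. Take $u=y$ for the first distribution and $u=0$ for the second. The error inequalities follow from $\|x^\star-u\|\le\vartheta/4$ and orthogonality. With $\kappa=\Delta/4$, a regular simulated run agrees with the true run for both choices of $u$. Take $n'$ so large that the run is regular with probability at least $1-\vartheta$. ∎

**Proof of Proposition 2.** We attach a hidden path to each point of $Z$ (Step 1), define valid proposals (Step 2), and show that the method must explore many paths to their ends (Step 3).

Scale $Z$ into the ball of radius $1/2$, and let $d_Z$ be its least pairwise distance. Put $\sigma=\rho/3$ and $a=\min\{1/4,(\rho-\rho')d_Z/2\}$. Count the method's output as a final evaluation of $T$, and let $N=\varepsilon^{-o(1)}$ bound the number of evaluations. Let $H$ be the largest integer with
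$$28N^2\varepsilon\le a\sigma^{H+1}. \tag{5}$$
Then $H=(1-o(1))\log_{3/\rho}(1/\varepsilon)$.

**Step 1.** For each $z\in Z$, take hidden vectors $e_{z,1},\dots,e_{z,H}$ in blocks orthogonal to $E$, and set
$$p_{z,j}=z+a\sum_{i\le j}\sigma^ie_{z,i}.$$
Choose $z^\star\in Z$ uniformly. Obtain $T$ and $x^\star$ from Lemma 2 with $u=p_{z^\star,H}$. Define a map $\Gamma_z$ by the first applicable rule:

1. If $\|x\|>2/\rho$, then $\Gamma_z(x)=0$.
2. If $\langle x,e_{z,j}\rangle<a\sigma^j/2$ for some $j$, then $\Gamma_z(x)=p_{z,j}$ for the least such $j$.
3. Otherwise $\Gamma_z(x)=x^\star$ if $z=z^\star$, and $\Gamma_z(x)=0$ if not.

The proposal $\Gamma_{z^\star}(x)$ is always good. Under the first rule, $\rho\|x-x^\star\|\ge1\ge\|x^\star\|$. Under the second, $\|x-x^\star\|\ge a\sigma^j/2$, while (5) gives
$$\|p_{z^\star,j}-x^\star\|\le a\sigma^{j+1}/\sqrt{1-\sigma^2}\le\rho a\sigma^j/2.$$
Under the third, the proposal is $x^\star$ itself.

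**Step 2.** Let $x_E$ be the projection of $x$ onto $E$, and let $z^\circ=z^\circ(x_E)$. A call at $x$ returns $\Gamma_{z^\circ}(x)$ together with the $K-1$ points that confusability provides at $x_E$.

If $z^\circ=z^\star$, the first proposal is good. Otherwise $\|x_E-z^\star\|\ge d_Z/2$. Since $\|x^\star-z^\star\|\le a$, one of the other proposals is within
$$\rho'\|x_E-z^\star\|+a\le\rho\|x_E-z^\star\|\le\rho\|x-x^\star\|$$
of $x^\star$. Thus Assumptions 1 and 2 hold with $x^0=0$, $R=1$ and $\delta=0$.

**Step 3.** In the simulation, treat inner products with unrevealed path vectors as zero, and return $0$ whenever the third rule applies. Returning $p_{z,j}$ reveals $e_{z,j}$. The vectors of each path are revealed in order, and each call reveals at most one. The third rule can apply to a path only after all $H$ of its vectors have been revealed. With $N'$ calls, it therefore applies to at most $N'/H$ paths.

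The simulated run is independent of $z^\star$. So the third rule is applied to the path of $z^\star$ with probability at most $N'/(H|Z|)$. Suppose it is not, and that the run is regular with $\kappa=\min\{\Delta/4,\rho a\sigma^H/8\}$. Then every simulated answer is the true answer, and by Lemma 2 the output has residual above $\varepsilon$. Letting $n'\to\infty$ gives $\pi\le N'/(H|Z|)$. ∎

**Proof of Theorem 3.** Theorem 2 gives $C\le K^{m(K+1)}\log_2(1/\rho)$. This proves finiteness and the upper bounds in (c) and (d). Theorem 2(iii) gives the upper bound in (b).

In particular $N_\varepsilon=\varepsilon^{-o(1)}$, so Proposition 2 gives $C\ge|Z|\ln(1/\rho)/\ln(3/\rho)$ for every confusable $Z$. The sign, simplex and code examples give the lower bounds in (b), (c) and (d), respectively.

For $\rho\le1/200$, the sign example and Rule B give
$$2^{K-1}\frac{\ln(1/\rho)}{\ln(3/\rho)}\le C(K,\rho)\le2^{K-1}\frac{\ln(1/\rho)}{\ln(1/(100\rho))},$$
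which proves (a). ∎

**Proof of Corollary 1.** Put $\bar\rho=1/1200$ and $\bar p=p^j$. Chaining $j$ calls from $x$ produces a sample that is $\bar\rho$-good with conditional probability at least $\bar p$. Draw $M$ such samples. Since $1/(K+1)\le\bar p-\bar p^2/2$, the Azuma–Hoeffding inequality shows that more than $M/(K+1)$ of them are $\bar\rho$-good, except with probability $e^{-M\bar p^4/2}$.

Give each sample $y$ the closed ball centered at $y$ of radius $2\bar\rho\|y-x\|/(1-\bar\rho)$. Scan the balls containing more than $M/(K+1)$ samples in order of increasing radius. Keep each ball that is disjoint from those already kept. At most $K$ are kept. Their centers, padded arbitrarily, form the list of proposals at $x$.

The ball of a $\bar\rho$-good sample contains all such samples and has radius at most $2.5\bar\rho\|x-x^\star\|$. It therefore meets a kept ball of no larger radius, and the center of that ball is $6\bar\rho$-good.

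Run Algorithm 1 on these lists with Rule B and contraction factor $6\bar\rho=1/200$, so that $\theta=1/2$. Reuse the stored list if a point is queried again. The proof of Theorem 2 uses Assumption 2 only at queried points, and $H$ stages query at most $2^{K-1}H$ points. Taking $M=\lceil2\bar p^{-4}\ln(2^KH/\vartheta)\rceil$ and applying a union bound completes the proof. ∎

**Proof of Theorem 4.** We derive a potential inequality (Step 1), apply it to good and bad proposals (Step 2), and construct the hard instance (Step 3).

**Step 1.** Define
$$\Phi_k=\frac{\|x^k-x^\star\|^2+\mu_k^2}{\mu_k}\ \ge\ 2\|x^k-x^\star\|.$$
Its logarithm is the classical Busemann function of $x^\star$ in the half-space model of hyperbolic space, although no hyperbolic geometry is needed below. Write $z=x^\star-x^k$ and $\mu=\mu_k$, and consider the unit vectors
$$v=(u,b),\qquad\omega=\frac{(2\mu z,\ \|z\|^2-\mu^2)}{\|z\|^2+\mu^2}.$$
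Completing the square and using $\|u\|^2+b^2=1$ gives
$$\begin{aligned}(\|z\|^2+\mu^2)(1-s\langle v,\omega\rangle)&=(1-sb)\|z\|^2-2s\mu\langle u,z\rangle+(1+sb)\mu^2\\&=(1-sb)\Big(\Big\|z-\frac{s\mu u}{1-sb}\Big\|^2+\mu_{k+1}^2\Big).\end{aligned}$$
Divide by $(1-sb)\mu_{k+1}=\mu\sqrt{1-s^2}$. Since $T$ does not increase the distance to $x^\star$,
$$\Phi_{k+1}\le\Phi_k\,\frac{1-s\langle v,\omega\rangle}{\sqrt{1-s^2}}. \tag{6}$$

**Step 2.** Always $\langle v,\omega\rangle\ge-1$. A good proposal satisfies $2\langle h,z\rangle\ge\|h\|^2+\gamma^2\|z\|^2$, and hence
$$4\mu^2\langle h,z\rangle+(\|h\|^2-\gamma^2\mu^2)(\|z\|^2-\mu^2)\ge(\|h\|^2+\gamma^2\mu^2)(\|z\|^2+\mu^2).$$
The vector normalized in Line 3 is nonzero and has norm at most $(\|h\|^2+\gamma^2\mu^2)/\gamma$. So $\langle v,\omega\rangle\ge\gamma$ for a good proposal. Multiplying (6) over $k$ gives the bound in (i). The last claim in (i) follows from the arithmetic–geometric mean inequality, which gives
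$$(1-s\gamma)^G(1+s)^B\le\big(1-s(\gamma G-B)/N\big)^N.$$

**Step 3.** Note that $1\le q<1/\gamma$. Let $z_0,\dots,z_q$ be the vertices of a regular simplex centered at the origin, each of norm $1/2$. Put $c_i=-qz_i$, so $\|c_i-z_j\|^2=(q^2-1)/4$ for $j\ne i$. Choose $a\in(0,1/4]$ with $4a^2\le1-\gamma^2q^2$. Set
$$H=N-(q+1)B,\qquad\varepsilon=\frac{a(\rho/3)^{H+1}}{28(N+1)^2}.$$
For a vertex $z^\star$ to be chosen, construct $T$, $x^\star$ and $\Gamma_{z^\star}$ as in Step 1 of the proof of Proposition 2, with $N+1$ in place of $N$.

On each of the first $(q+1)B$ calls, choose the least $i$ with $\langle x,z_i\rangle\ge0$, and return $y=\rho^2x+\gamma^2c_i$. Then $\|x-c_i\|\ge q/2$. If $z^\star\ne z_i$, it follows that
$$\|c_i-x^\star\|^2\le(q^2-1)/4+a^2\le\rho^2\|x-c_i\|^2,$$
and therefore
$$\|y-x^\star\|^2=\rho^2\|x-x^\star\|^2+\gamma^2\big(\|c_i-x^\star\|^2-\rho^2\|x-c_i\|^2\big)\le\rho^2\|x-x^\star\|^2.$$
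Answer the remaining calls with $\Gamma_{z^\star}$, which is always good. There are at most $H$ of them, so its third rule never applies in the simulation.

Fix hidden vectors for which all $q+1$ simulated runs, one for each choice of $z^\star$, are regular. These runs coincide through the first $(q+1)B$ calls. Take $z^\star$ to be a vertex whose index was chosen at most $B$ times during those calls. At most $B$ proposals are then bad, and Lemma 2 shows that the output has residual above $\varepsilon$. This proves (ii). ∎
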